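# Exact Line Search and Permanent Spurious Stationarity for Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mirror descent with the Shannon entropy can stall near spurious stationary points. On smooth convex problems with a small constant step size, the stall is temporary. We ask whether it disappears when every step size is chosen to minimize the objective, and find that it can instead become permanent. We construct a least-squares problem on the simplex for which mirror descent with exact line search, started at the uniform distribution, approaches a cycle of three spurious stationary points. Its objective values stay bounded away from the optimum. The same happens for a strongly convex quadratic on a four-dimensional polytope, from an open set of initial points. In both cases, every line search has a unique and finite solution. In contrast, the method reaches the optimal value of every smooth convex problem on a polytope if the search is confined to a bounded interval, or if it stops at the first local minimizer.

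## 1. Introduction

We consider convex optimization problems over a polytope,

$$\min_{x\in\mathbb R^n} F(x):=f(x)+\delta_{\mathcal X}(x),\qquad \mathcal X=\{x\ge 0: Ax=\bar b\}. \tag{P}$$

Mirror descent with the Shannon entropy $h(x)=\sum_i x_i\log x_i$ generates the iterates

$$x^{k+1}=T^{t_k}(x^k),\qquad T^t(x):=\operatorname*{argmin}_{y\in\mathcal X}\ \{t\langle\nabla f(x),y\rangle+D_h(y,x)\}, \tag{1.1}$$

where $D_h$ is the Bregman divergence of $h$. On the simplex, this is the exponentiated gradient method.

Chen, Li, and So [5] identified non-optimal boundary points, called *spurious stationary points*, near which (1.1) can remain for any prescribed number of iterations. In their hardness theorem, the step size is fixed before the initial point is chosen. In their linear example, one long step would end the stall. This suggests a question: *Does the trap disappear if each step size is chosen to minimize the objective?*

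In Euclidean geometry, this choice is safe. The decrease achieved by a short projected gradient step controls the optimality gap, so any better step inherits the usual convergence rates. For (1.1), the decrease controls only a Bregman residual, which also vanishes at spurious stationary points.

We show that exact line search can make the trap permanent, even for convex quadratics. The iterates leave each spurious stationary point in one step, but only to land closer to another one. From the same initial point, a small constant step size reaches the optimal value at the rate $O(1/k)$ [3]. We also prove that this failure requires unbounded steps, a search that passes over a local minimizer, and spurious stationary points with equal objective values.

For convex problems, the exponentiated gradient method with Armijo line search converges in value [9]. Exact line search for this method is discussed in [8] as the rule that backtracking approximates. With small steps, bounded iterates converge to a true stationary point for relatively smooth subanalytic objectives [6]. The closest negative results use nonconvex objectives. They give exponential delays [1], non-stationary accumulation points [7], and permanent non-stationarity of Euclidean follow-the-regularized-leader [2]. The convex counterexamples to exact line search and mirror descent in [4] concern convergence of the iterates, whereas here the objective values have the wrong limit. For a different interior method, affine scaling, long steps are known to fail on a linear program [10].

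**Main technical novelty.** Exact line search makes consecutive directions orthogonal in the local metric. A cycle of length three therefore calls for a triangle with three right angles, which Bregman geometry permits (see Nielsen [12]). We place its corners on three different faces of the feasible set and arrange that the search arcs bend around the convex set of better points. We then show that the long step to the next corner beats every short step, and that the cycle is attracting after rescaling. Using symmetry and rescaling to build cycling examples goes back to Powell [13] and Mascarenhas [11], whose objectives are nonconvex.

**Notation.** We write $\Delta_n$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\delta_{\mathcal X}$ for the indicator function of $\mathcal X$. Norms are Euclidean, and logarithms of vectors are taken entrywise. We set $f^*=\min_{\mathcal X}f$, $\mathcal X_{++}=\{x\in\mathcal X:x>0\}$, and $\mathcal I(x)=\{i:x_i>0\}$. Square brackets denote evaluation of multilinear forms.

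## 2. Assumptions and step-size rules

**Assumption 1.** *The set $\mathcal X$ is compact and $\mathcal X_{++}\neq\varnothing$. The function $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$. The initial point lies in $\mathcal X_{++}$.*

For each $w\in\mathbb R^n$, there is a unique $Y(w)\in\mathcal X_{++}$ with $\log Y(w)-w\in\operatorname{range}(A^\top)$. The map $Y$ is smooth by the implicit function theorem. The optimality condition of (1.1) reads $T^t(x)=Y(\log x-t\nabla f(x))$, so

$$\langle \log T^t(x)-\log x+t\nabla f(x),\nu\rangle=0\qquad\text{for all }\nu\in\ker A. \tag{2.1}$$

**Definition 1 (Spurious stationary points [5]).** *A point $x\in\mathcal X$ is spurious stationary if $0\notin\partial F(x)$ and some element of $\partial F(x)$ vanishes on $\mathcal I(x)$.*

**Definition 2 (Line searches).** *Let $\phi_k(t)=f(T^t(x^k))$. The line search is*

(i) *exact if $t_k$ minimizes $\phi_k$ over $[0,\infty)$;*

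(ii) *limited if $t_k$ minimizes $\phi_k$ over $[0,\bar t]$, for a fixed $\bar t\in(0,\infty)$;*

(iii) *local if $\phi_k$ is nonincreasing on $[0,t_k]$ and $\phi_k'(t_k)=0$.*

Rule (iii) includes stopping at the first local minimizer. Rules (i) and (iii) need not have a finite solution, for instance when $f$ is linear. Our counterexamples do not exploit this.

## 3. Main results

**Theorem 3 (Permanent trapping).** *There are instances satisfying Assumption 1, with $f^*=0$, of each of the following forms.*

(i) *$\mathcal X=\Delta_n$, $f(x)=\frac12\|Wx\|^2$ with $W\in\mathbb R^{4\times n}$, and $x^0=\mathbf 1/n$.*

(ii) *$\mathcal X\subset\mathbb R^{12}$ has dimension four, $f$ is a strongly convex quadratic with minimizer in $\mathcal X_{++}$, and $x^0$ is any point of a certain nonempty relatively open subset of $\mathcal X$.*

*In both instances, exact line search has a unique solution $t_k\in(0,\infty)$ at every iteration. Moreover, there are three distinct spurious stationary points $\tilde x^0,\tilde x^1,\tilde x^2$ such that*

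$$\lim_{m\to\infty}x^{3m+j}=\tilde x^j\quad(j=0,1,2),\qquad\text{and}\qquad \inf_k f(x^k)>0 .$$

**Remark 4.** (i) The matrix $W$ has twelve distinct columns. The uniform initial point is obtained by repeating them, and we do not try to make $n$ small. (ii) The proof gives $t_k\ge 2^k$ and $f(x^k)-f(x^{k+1})=O(4^{-k})$. By (C.2) below, the residual $D_h(T^\tau(x^k),x^k)$ is also $O(4^{-k})$ for small fixed $\tau$. Judged by this residual or by the decrease in $f$, the method appears to converge linearly.

The next result identifies what such a failure requires.

**Theorem 5 (Convergence).** *Let Assumption 1 hold, and let (1.1) generate an infinite sequence with finite step sizes. Then $f(x^k)\to f^*$ in each of the following cases.*

(i) *The line search is limited.*

(ii) *The line search is exact, and distinct spurious stationary points have distinct objective values.*

(iii) *The line search is local.*

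**Remark 6.** Case (iii) places no bound on the step sizes. Thus the first local minimizer along the search arc is always safe, while the global minimizer is not. Case (ii) shows that the tie between the three objective values in Theorem 3 is essential. The cycle in Theorem 3(ii) survives perturbations of the initial point, but we do not claim that it survives perturbations of $f$.

## 4. Closing remark

In entropic geometry, outperforming a convergent step-size rule at every iteration does not imply convergence, even for strongly convex quadratics. Our constructions leave one question open:

*Can exact line search fail for a strongly convex quadratic on the simplex itself?*

---

Appendix A introduces a model that covers both counterexamples. Appendix B proves that the model cycles. Appendix C deduces Theorem 3 and proves Theorem 5.

## Appendix A. The triangle model

Index the coordinates of $\mathbb R^3$ by $\mathbb Z_3=\{0,1,2\}$. Let $S$ be the shift $Se_j=e_{j+1}$, and let $\Pi$ be the orthogonal projection onto the plane $V=\mathbf 1^\perp$. Derivatives of functions on $V$ are taken within $V$. Put

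$$p=(1,-2,1),\qquad q=(1,1,-2),\qquad \omega=(1,-1,0).$$

We will use the identities

$$Sp=q,\quad Sq=S^{-1}p=-p-q,\quad 3\omega=2p+q,\quad \langle p,\omega\rangle=3,\quad\langle q,\omega\rangle=0 .$$

**Definition 7 (Triangle model).** *Let $d,\mu>0$ and $z^j=d\,\Pi e_j$. Let $\psi_0:V\to\mathbb R$ be smooth, with positive definite Hessian everywhere and $\nabla\psi_0(z^0)=0$. Set $\psi_j=\psi_0\circ S^{-j}$. To a state $(u,\zeta)\in V\times\mathbb R^3$, associate*

$$a_j=\frac{e^{\zeta_j+\psi_j(u)}}{\sum_i e^{\zeta_i+\psi_i(u)}},\qquad v=\sum_j a_j\nabla\psi_j(u),\qquad E=\frac12\|v\|^2+\frac\mu2\|\Pi a\|^2 .$$

*A step of size $t$ maps $(u,\zeta)$ to $(u-tv,\ \zeta-t\mu a)$. Exact line search minimizes the new value of $E$ over $t\geq0$.*

Note that $z^1=z^0-d\omega$. Replacing $(u,\zeta)$ by $(Su,S\zeta)$ replaces $(a,v)$ by $(Sa,Sv)$, preserves $E$, and commutes with steps.

Let $H$ be the convex conjugate of $\psi_0$. It is smooth near $0$, and $\nabla H$ is the inverse of $\nabla\psi_0$. Define

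$$N=\nabla^2H(0),\quad N_p=N[p,p],\quad N_q=N[q,q],\quad M=\nabla^3H(0)[\omega,p,q],$$

$$\chi=\frac{N_q}{N_p},\qquad \kappa=\frac{9dM}{2N_p^2}.$$

The first condition below makes the corners right angles. The second will give stability.

**(C1)** $N[p,q]=0$.

**(C2)** $\chi\le 1/4$ and $|\kappa|\le\chi/20$.

Under (C2), the polynomial $\lambda^2-(\frac32\chi-\kappa)\lambda+\frac12\chi^2$ has two distinct positive roots, because $1.45^2>2$. The larger root $\lambda_*$ satisfies $\lambda_*<1.55\chi<2/5$. Set

$$\delta_1^*=\frac{\lambda_*^2\,d}{1+\lambda_*+\lambda_*^2},\qquad \delta_2^*=\frac{(\lambda_*+\lambda_*^2)\,d}{1+\lambda_*+\lambda_*^2},$$

so that $0<\delta_1^*<\delta_2^*<d$. The last condition keeps $E$ large while the search passes from one face to the next.

**(C3)** At $u=z^0-\delta_1^*\omega$, the segment joining $\nabla\psi_0(u)$ and $\nabla\psi_1(u)$ does not contain $0$.

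**Proposition 8.** *Suppose that (C1)–(C3) hold and $\mu$ is sufficiently small. From every state in some nonempty open set, exact line search has a unique solution at each iteration, and*

$$(u^{3m+j},a^{3m+j})\to(z^j,e_j),\qquad E_k=\mu/3+O(4^{-k}),\qquad t_k\ge2^k .$$

## Appendix B. Proof of Proposition 8

### B.1. Admissible states

The map

$$\Phi(\lambda,\delta_1,\delta_2)=\Big(\frac32\chi-\kappa-\frac{\chi^2}{2\lambda},\ \ \lambda(\delta_2-\delta_1),\ \ \lambda(d-\delta_1)\Big)$$

fixes $\xi_*=(\lambda_*,\delta_1^*,\delta_2^*)$. Its Jacobian there is block triangular, with eigenvalues $\lambda_*e^{\pm2\pi i/3}$ and $\chi^2/(2\lambda_*^2)$. The last is the ratio of the smaller root to the larger one. All three eigenvalues lie in the open unit disk, so $\Phi$ is a contraction near $\xi_*$ in a suitable norm.

Choose $\eta,\gamma>0$ and $\bar s>d$ such that $2\eta<\delta_1^*$, $3\eta\le\delta_2^*-\delta_1^*$, and

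$$\operatorname{dist}\big(0,\operatorname{conv}\{\nabla\psi_0(z^0-s\omega),\nabla\psi_1(z^0-s\omega)\}\big)\ge2\gamma\quad\text{for }|s-\delta_1^*|\le2\eta, \tag{B.1}$$

$$-\langle\nabla\psi_j(z^0-\bar s\omega),\omega\rangle\ge3\gamma\quad\text{for all }j. \tag{B.2}$$

Condition (C3) allows (B.1). Each $\psi_j$ is convex with a unique minimizer, hence coercive, which allows (B.2). These choices do not involve $\mu$. Fix any $\mu\in(0,\gamma^2]$.

Let $U$ be a small closed ball around $\xi_*$ in the contracting norm. We require that $\Phi(U)\subset\operatorname{int}U$, and that $\lambda_*/2\le\lambda\le2/5$ and $|\delta_j-\delta_j^*|\le\eta$ on $U$.

For a state with $\langle v,\omega\rangle>0$, define $r>0$, $\theta$, and $\xi=(\lambda,\delta_1,\delta_2)$ by

$$v=r(\omega+\theta q),\qquad \lambda=\frac\chi2-\frac{9d}{N_p}\cdot\frac\theta r,\qquad \delta_j=\frac r\mu(\zeta_0-\zeta_j). \tag{B.3}$$

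Call the state *admissible* if $\|u-z^0\|<1$, $0<r<\bar r$, and $\xi\in\operatorname{int}U$. Here $\bar r>0$ is a small constant, chosen last. Admissible states form an open set.

All estimates below are uniform over admissible states as $r\to0$. We write $O(r^\infty)$ for a quantity that is $O(r^m)$ for every $m$.

### B.2. One line search

**Lemma 9.** *If $\bar r$ is small enough, exact line search from an admissible state has a unique solution $t=(d+O(r))/r$. Apply $S^{-1}$ to the resulting state, and mark its quantities with primes. Then*

$$u'=z^0+O(r),\qquad r'=\lambda r+O(r^2),\qquad \xi'=\Phi(\xi)+O(r).$$

**Proof.** *Step 1: The search ray.* By (B.3), we have $\theta=O(r)$ and $a_j/a_0=\exp(-\mu\delta_j/r+O(1))$ for $j=1,2$. Hence $a=e_0+O(r^\infty)$ and $\nabla\psi_0(u)=v+O(r^\infty)$. Applying $\nabla H$ and using (C1) gives

$$u=z^0+rN\omega+O(r^2),\qquad \langle q,u-z^0\rangle=\tfrac13N_qr+O(r^2). \tag{B.4}$$

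Parametrize the ray by $s=tr$, and denote the quantities along it by $u(s),\zeta(s),a(s),v(s),E(s)$. Put $\ell_j(s)=\delta_j+sa_j$, where $\delta_0=0$. Then

$$u(s)=u-s(\omega+\theta q),\qquad a_j(s)\propto\exp\Big(-\frac\mu r\ell_j(s)+\psi_j(u(s))\Big). \tag{B.5}$$

On $[0,\bar s]$, we have $u(s)=z^0-s\omega+O(r)$ and $(\ell_0,\ell_1,\ell_2)=(s,\delta_1,\delta_2)+O(r^\infty)$. Since $\delta_2-\delta_1\ge\eta$, it follows that $a_2(s)=O(r^\infty)$ there. Cover the ray by

$$I_1=[0,\delta_1^*-2\eta],\quad I_2=[\delta_1^*-2\eta,\delta_1^*+2\eta],\quad I_3=[\delta_1^*+2\eta,\bar s],\quad I_4=[\bar s,\infty).$$

On $I_2$, (B.1) gives $\|v(s)\|\ge\gamma$. On $I_4$, (B.2) and the convexity of $s\mapsto\psi_j(u(s))$ give $-\langle\nabla\psi_j(u(s)),\omega+\theta q\rangle\ge2\gamma$ for every $j$. Since $\|\omega+\theta q\|\le2$, again $\|v(s)\|\ge\gamma$. Thus

$$E(s)\ge\gamma^2/2\ge\mu/2\qquad\text{on }I_2\cup I_4. \tag{B.6}$$

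By (B.5), $a(s)=e_0+O(r^\infty)$ on $I_1$ and $a(s)=e_1+O(r^\infty)$ on $I_3$. As $\|\Pi e_j\|^2=2/3$, we obtain

$$E(s)=\frac\mu3+\frac12\|\nabla\psi_j(u(s))\|^2+O(r^\infty), \tag{B.7}$$

with $j=0$ on $I_1$ and $j=1$ on $I_3$. The error bound also holds for the first two derivatives in $s$, because each differentiation costs a factor $O(1/r)$.

*Step 2: The long step.* As $r\to0$, the function $E-\mu/3$ converges in $C^2(I_3)$ to $\frac12\|\nabla\psi_1(z^0-s\omega)\|^2$. This limit vanishes only at the interior point $s=d$, where its second derivative is positive. Hence $E$ has a unique minimizer $s_*$ on $I_3$, and $\frac{dE}{ds}(s_*)=0$.

From $E(s_*)\le E(d)=\mu/3+O(r^2)$, we get $\nabla\psi_1(u(s_*))=O(r)$. Therefore $u(s_*)=z^1+O(r)$ and $s_*=d+O(r)$.

*Step 3: The state after the long step.* Put $u'=S^{-1}u(s_*)$ and $\zeta'=S^{-1}\zeta(s_*)$, and write $v'=r'\omega+\rho q$. Then $v'=\nabla\psi_0(u')+O(r^\infty)$, so $r'$ and $\rho$ are $O(r)$. Stationarity at $s_*$ reads

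$$\nabla^2\psi_0(u')\big[v',\,S^{-1}(\omega+\theta q)\big]=O(r^\infty).$$

Define $J:V\to V$ by $J\omega=q$ and $Jq=-3\omega$. This map is $\sqrt3$ times a quarter turn. It commutes with $S$, and every positive definite $G$ on $V$ satisfies $G[x,y]=\frac13\det(G)\,G^{-1}[Jx,Jy]$. Consequently,

$$\nabla^2H(v')\big[r'q-\rho(2p+q),\ p+\theta(p+2q)\big]=O(r^\infty).$$

By (C1), the first-order part of the left side is $-2N_p\rho$. Hence $\rho=O(r^2)$. Expanding to second order now gives

$$2N_p\rho=2N_qr'\theta+Mr'^2+O(r^3). \tag{B.8}$$

Next, $u'=z^0+r'N\omega+O(r^2)$, so $\langle p,u'-z^0\rangle=\frac23N_pr'+O(r^2)$. On the other hand, (B.4) gives

$$\langle p,u'-z^0\rangle=\langle q,u(s_*)-z^1\rangle=\langle q,u-z^0\rangle-6s_*\theta=\tfrac13N_qr-6d\theta+O(r^2).$$

Comparing the two expressions yields $r'=\lambda r+O(r^2)$, which is positive. Dividing (B.8) by $2N_pr'$, we find

$$\theta'=\frac{\rho}{r'}=\chi\theta+\frac{M}{2N_p}r'+O(r^2).$$

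Substitution into (B.3) gives

$$\lambda'=\frac\chi2+\chi\,\frac{\lambda-\chi/2}{\lambda}-\kappa+O(r).$$

Finally,

$$\delta_1'=\frac{r'}r(\ell_2-\ell_1)(s_*)=\lambda(\delta_2-\delta_1)+O(r),\qquad \delta_2'=\frac{r'}r(\ell_0-\ell_1)(s_*)=\lambda(d-\delta_1)+O(r).$$

Thus $\xi'=\Phi(\xi)+O(r)$.

*Step 4: The long step is globally optimal.* Step 3 shows that

$$E(s_*)=\mu/3+\lambda^2r^2+O(r^3). \tag{B.9}$$

By (B.6), only $I_1$ remains to be excluded. Suppose that $s\in I_1$ and $E(s)\le E(s_*)$. By (B.7), the vector $w=\nabla\psi_0(u(s))$ is $O(r)$. Hence $u(s)-z^0=Nw+O(r^2)$ and $s=O(r)$. Taking the inner product with $q$ and using (B.4), we obtain

$$\langle Nq,w\rangle=\tfrac13N_qr+O(r^2).$$

Condition (C1) says that $Nq\perp p$, so $Nq=\frac13N_q(e_0-e_2)$. It follows that $\|w\|^2\ge r^2/2-O(r^3)$, and therefore

$$E(s)\ge\mu/3+r^2/4-O(r^3).$$

Since $\lambda\le2/5$, this contradicts (B.9) for small $r$. ∎

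### B.3. Iterating the lemma

The set $\Phi(U)$ is a compact subset of $\operatorname{int}U$. For small $\bar r$, Lemma 9 therefore maps admissible states to admissible states, with $r'\le r/2$ and $t\ge\bar r/r$. By induction and symmetry, $(S^{-k}u^k,S^{-k}\zeta^k)$ is admissible with $r_k\le2^{-k}\bar r$. This gives the limits and estimates in Proposition 8.

It remains to exhibit an admissible state. For small $\hat r>0$, define $\hat\theta$ by $\lambda_*=\chi/2-9d\hat\theta/(N_p\hat r)$, and take

$$u=\nabla H\big(\hat r(\omega+\hat\theta q)\big),\qquad \zeta=-\frac{\mu}{\hat r}(0,\delta_1^*,\delta_2^*).$$

Then $v=\hat r(\omega+\hat\theta q)+O(\hat r^\infty)$, so $\xi\to\xi_*$ as $\hat r\to0$. This state is admissible for small $\hat r$. ∎

## Appendix C. Proof of main results

### C.1. Proof of Theorem 3(i)

Let $d=\log2$, and let $b^1,\dots,b^4$ be the four integer vectors $\pm p\pm2q$. Set

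$$\psi_0(u)=\log\sum_{i=1}^4e^{\langle b^i,u-z^0\rangle}=\log4+\log\cosh\langle p,u-z^0\rangle+\log\cosh\langle2q,u-z^0\rangle .$$

*Conditions (C1)–(C3).* We have $\nabla^2\psi_0(z^0)=pp^\top+4qq^\top$. Hence $N[p,q]=0$, $N_p=1$, and $N_q=1/4$. Since $\psi_0$ is even about $z^0$, we have $M=0$. Thus (C1) and (C2) hold, with $\chi=1/4$ and $\kappa=0$. For $0<s<d$, the vectors

$$\nabla\psi_0(z^0-s\omega)=-\tanh(3s)\,p,\qquad \nabla\psi_1(z^0-s\omega)=2\tanh(6(d-s))\,(p+q)$$

are linearly independent. This proves (C3). Fix $\mu$ as in Proposition 8.

*The instance.* Let $W$ have the twelve columns $(S^jb^i,\sqrt\mu\,\Pi e_j)\in V\times V$, where we identify $V\times V$ isometrically with $\mathbb R^4$. The columns sum to zero, so $f(x)=\frac12\|Wx\|^2$ has minimum $0$ on $\Delta_{12}$. Associate with a state the point

$$x_{j,i}\propto\exp\big(\zeta_j+\langle S^jb^i,u-z^j\rangle\big).$$

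Then $\sum_ix_{j,i}=a_j$ and $Wx=(v,\sqrt\mu\,\Pi a)$, so $f(x)=E$. Moreover,

$$\frac{\partial f}{\partial x_{j,i}}=\langle S^jb^i,v\rangle+\mu\Big(a_j-\frac13\Big).$$

Thus (1.1) coincides with the step in Definition 7. By Proposition 8, $x^{3m+j}$ converges to the uniform distribution on the four coordinates $(j,i)$. At this limit, $f=\mu/3>0$, and $\nabla f-\frac{2\mu}3\mathbf 1\in\partial F$ vanishes on the support. The limit is therefore spurious stationary.

*The uniform initial point.* The open set in Proposition 8 contains a state $u=\Pi\log\alpha$, $\zeta=\log\alpha'$ with positive rational vectors $\alpha,\alpha'$. Since the $b^i$ are integer vectors in $V$ and $e^d=2$, the associated point is rational, say $x_{j,i}=n_{j,i}/n$.

Repeat column $(j,i)$ exactly $n_{j,i}$ times, and start at $\mathbf 1/n\in\Delta_n$. Coordinates belonging to copies of one column remain equal. Their sums follow the twelve-variable iteration, with the same functions $\phi_k$. The three limit points are spurious stationary for the same reason as before. ∎

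### C.2. Proof of Theorem 3(ii)

Let $\epsilon>0$ be small, and put

$$w_2=-\frac{(1-\epsilon)\log(\epsilon(2-\epsilon))}{\log(4/3)},\qquad w_3=\frac{18(1-\epsilon)^2+9w_2}{49}.$$

Both numbers are positive and of order $\Lambda:=\log(1/\epsilon)$. Let the rows of $B\in\mathbb R^{9\times3}$ be all cyclic shifts of

$$(\epsilon,\,2-\epsilon,\,1),\qquad w_2(1,2,3),\qquad w_3(1,8,8).$$

The matrix $B$ is injective, its rows sum to a multiple of $\mathbf 1$, and $B^\top B$ is symmetric and circulant. Hence $\|Bv\|=\sigma\|v\|$ on $V$ for some $\sigma>0$. Define

$$\mathcal X=\{(a,Bc):a\in\Delta_3,\ \langle\mathbf 1,c\rangle=1,\ Bc\ge0\},$$

$$f(a,y)=\frac1{2\sigma^2}\|y-Ba\|^2+\frac\mu2\Big\|a-\frac{\mathbf 1}3\Big\|^2 .$$

The set $\mathcal X$ is a compact four-dimensional affine section of $\mathbb R^{12}_+$. The function $f$ is strongly convex on $\mathbb R^{12}$ and vanishes at the strictly positive point given by $a=c=\mathbf 1/3$.

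*Reduction to the model.* Let $H(v)=h(B(e_0+v))$ on $V$. This is a Legendre function with compact domain and positive definite Hessian in the interior. Its conjugate $\psi_0$ is therefore smooth on $V$, with positive definite Hessian and $\nabla\psi_0=(\nabla H)^{-1}$ [15, Theorem 26.5]. Summing over the rows $b=(b_0,b_1,b_2)$ of $B$, we have

$$\nabla H(0)=\Pi\sum_bb\log b_0,\quad N[x,y]=\sum_b\frac{\langle b,x\rangle\langle b,y\rangle}{b_0},\quad M=-\sum_b\frac{\langle b,\omega\rangle\langle b,p\rangle\langle b,q\rangle}{b_0^2}.$$

The three groups of rows contribute as follows.

| Shifts of | $\sum_b(b_1-b_2)\log b_0$ | $N[p,q]$ |
|---|---|---|
| $(\epsilon,2-\epsilon,1)$ | $(1-\epsilon)\log(\epsilon(2-\epsilon))$ | $-9(1-\epsilon)^2$ |
| $w_2(1,2,3)$ | $w_2\log(4/3)$ | $-9w_2/2$ |
| $w_3(1,8,8)$ | $0$ | $49w_3/2$ |

Both totals vanish by the choice of $w_2$ and $w_3$. The second identity is (C1). The first gives $\nabla H(0)=d\,\Pi e_0$, where

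$$d=\sum_b(b_0-b_1)\log b_0=\sum_b b_1\log\frac{b_1}{b_0}=D_h(Be_1,Be_0)>0 .$$

Since $h(BSc)=h(Bc)$, we have

$$\psi_j(u)=\max_{\langle\mathbf 1,c\rangle=1}\{\langle u,c\rangle-h(Bc)\}-u_j .$$

Let $c=c(u)$ be the maximizer. Then $\nabla\psi_j(u)=c-e_j$, $a_j\propto e^{\zeta_j-u_j}$, and $v=c-a$. The map $(u,\zeta)\mapsto(a,Bc)$ is an open map onto $\mathcal X_{++}$, and $f(a,Bc)=E$.

By (2.1), a mirror step changes $u$ by $-t(c-a)$. It changes $\log a$ by $-t(a-c+\mu a)$, up to a multiple of $\mathbf 1$. This is the step in Definition 7.

*Condition (C2).* The row $(\epsilon,2-\epsilon,1)$ is orthogonal to $q$, so it contributes nothing to any derivative of $H$ in the direction $q$. Every other row satisfies $\|b\|=O(\Lambda)$ and $\|b\|/b_0=O(1)$. As $\epsilon\to0$, we obtain

$$N_p\ge\frac{9(1-\epsilon)^2}\epsilon,\qquad N_q=\Theta(\Lambda),\qquad M=O(\Lambda),\qquad d=O(\Lambda).$$

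Hence both $\chi$ and $|\kappa|/\chi=9d|M|/(2N_pN_q)$ are $O(\epsilon\Lambda)$. This proves (C2) for small $\epsilon$, and shows that $\lambda_*\to0$.

*Condition (C3).* If it fails, then $c(z^0-\delta_1^*\omega)=e_0-\tau\omega$ for some $\tau\in[0,1]$. This means that

$$\int_0^\tau\nabla^2H(-s\omega)\,\omega\,ds=\delta_1^*\omega . \tag{C.1}$$

In particular, $\tau>0$. Take the inner product with $\omega$ and keep only the row $w_3(1,8,8)$. This gives $49w_3\tau/8\le2\delta_1^*\le2\lambda_*^2d$, so $\tau=O(\lambda_*^2)\to0$.

Now take the inner product of (C.1) with $q$. The row $(\epsilon,2-\epsilon,1)$ drops out, and we get

$$0=\tfrac13N_q\tau+O(\Lambda\tau^2).$$

This is impossible for small $\epsilon$, since $N_q=\Theta(\Lambda)$.

Fix such an $\epsilon$, and then fix $\mu$ as in Proposition 8. From a nonempty relatively open set of initial points, $x^{3m+j}\to(e_j,Be_j)$. At this point, $f=\mu/3>0$, and $\nabla f-\frac{2\mu}3(\mathbf 1,0)\in\partial F$ vanishes on the support. The point is therefore spurious stationary. ∎

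### C.3. Proof of Theorem 5

Write $g^k=\nabla f(x^k)$, $\Gamma_k=\langle g^k,x^k-x^{k+1}\rangle\ge0$, and $\beta=\max_{x\in\mathcal X}\max_ix_i$. Under each rule, $f(x^k)$ is nonincreasing.

On $\mathcal X$, we have $D_h(y,x)\ge\|y-x\|^2/(2\beta)$. For $0<\tau\le1/(2L\beta)$, the descent lemma therefore gives

$$f(T^\tau(x))\le f(x)-\frac1{2\tau}D_h(T^\tau(x),x). \tag{C.2}$$

Along the arc $x(t)=T^t(x^k)$, differentiating (2.1) gives

$$-\langle g^k,\nu\rangle=\sum_i\frac{\nu_i\dot x_i}{x_i}\quad(\nu\in\ker A),\qquad\text{and so}\qquad-\langle g^k,\dot x\rangle=\sum_i\frac{\dot x_i^2}{x_i}. \tag{C.3}$$

**Lemma 10.** *Under any of the three rules, $\Gamma_k\to0$ implies $f(x^k)\to f^*$.*

**Proof.** Let $x^*$ be a minimizer. The three-point identity, (2.1), and convexity yield

$$D_h(x^*,x^{k+1})\le D_h(x^*,x^k)-t_k\big(f(x^k)-f^*-\Gamma_k\big).$$

If $\sum_kt_k=\infty$, summing this inequality proves the claim.

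Otherwise, $x^k=Y(\log x^0-\sum_{j<k}t_jg^j)$ converges to some $\bar x\in\mathcal X_{++}$, and $t_k\to0$. Since $\phi_k'(0)\le0$ by (C.3), each rule gives $\phi_k'(t_k)=0$ for large $k$. In the limit, $t\mapsto f(T^t(\bar x))$ has zero derivative at $0$. Applying (C.3) at $\bar x$ shows that $\nabla f(\bar x)\perp\ker A$. Hence $\bar x$ is optimal. ∎

*Cases (i) and (ii).* For some fixed small $\tau>0$, we have $f(x^{k+1})\le f(T^\tau(x^k))$. By (C.2), $T^\tau(x^k)-x^k\to0$. Passing to the limit in (2.1), every accumulation point $\bar x$ satisfies

$$\langle\nabla f(\bar x),\nu\rangle=0\quad\text{for all }\nu\in\ker A\text{ supported in }\mathcal I(\bar x). \tag{C.4}$$

Equivalently, some vector in $\nabla f(\bar x)+\operatorname{range}(A^\top)$ vanishes on $\mathcal I(\bar x)$. Thus $\bar x$ is optimal or spurious stationary.

In case (i), take any subsequence along which $(x^k,x^{k+1})\to(\bar x,\bar y)$. The divergences $D_h(x^{k+1},x^k)\le\bar t\,\Gamma_k$ are bounded, which forces $\mathcal I(\bar y)\subseteq\mathcal I(\bar x)$. Applying (C.4) to $\nu=\bar x-\bar y$ shows that $\Gamma_k\to0$ along the subsequence. By compactness, this holds for the whole sequence, and Lemma 10 applies.

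In case (ii), suppose that $\lim_kf(x^k)>f^*$. All accumulation points are then spurious stationary and have the same objective value, so there is only one. Hence $x^k$ converges and $\Gamma_k\to0$, contradicting Lemma 10.

*Case (iii).* Call a unit vector in $\ker A$ *elementary* if its support is minimal among nonzero vectors of $\ker A$. We use two facts from [14]. There are finitely many elementary vectors. Moreover, every nonzero $\nu\in\ker A$ is a positive combination of at most $n$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\nu$.

Suppose that $\Gamma_k\ge\Gamma>0$ along a subsequence, on which $x^k\to\bar x$ and $g^k\to\bar g$. Choose $\varrho>0$ such that, for each elementary $\nu$, either $\langle\bar g,\nu\rangle=0$ or $|\langle\bar g,\nu\rangle|\ge2\varrho$. Then choose

$$0<\epsilon\le\min\{\Gamma/2,\ \varrho^2/(64L)\}$$

such that no vertex $y$ of $\mathcal X$ has $\langle\bar g,\bar x-y\rangle\in[\epsilon,2\epsilon]$.

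Put $G_k(t)=\langle g^k,x^k-x(t)\rangle$. By (C.3), this function increases from $0$ to $\Gamma_k$ on $[0,t_k]$. Let $J_k\subset[0,t_k]$ be the interval on which $\epsilon\le G_k\le2\epsilon$.

First, $G_k'$ is bounded away from zero on $J_k$, uniformly for large $k$. Otherwise, points $x(t)$ with $t\in J_k$ and $G_k'(t)\to0$ would accumulate at some $\bar y$. By (C.3), $\bar g$ would be orthogonal to every $\nu\in\ker A$ supported in $\mathcal I(\bar y)$. Then $\langle\bar g,\bar x-\cdot\rangle$ would be constant on the smallest face containing $\bar y$, with value in $[\epsilon,2\epsilon]$. A vertex of that face contradicts the choice of $\epsilon$.

Second, decompose $\dot x=\sum_l\alpha_l\nu^l$ into elementary vectors as above. The sign condition and (C.3) give

$$-\langle g^k,\nu^l\rangle\ge\alpha_l/\beta>0 .$$

If $\langle\bar g,\nu^l\rangle=0$, this implies $\alpha_l\le\beta\|g^k-\bar g\|$. Otherwise, $-\langle g^k,\nu^l\rangle\ge\varrho$ for large $k$. Since $G_k'=-\sum_l\alpha_l\langle g^k,\nu^l\rangle$, we conclude that, for large $k$,

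$$\|\dot x\|\le G_k'/\varrho+n\beta\|g^k-\bar g\|\le2G_k'/\varrho\qquad\text{on }J_k .$$

Finally, $f(x(t))\le f(x^k)$ on $J_k$. The standard inequality for convex functions with Lipschitz gradient gives

$$\|\nabla f(x(t))-g^k\|^2\le2L\big(f(x(t))-f(x^k)+G_k(t)\big)\le4L\epsilon .$$

Therefore, on $J_k$,

$$\phi_k'\le-G_k'+2\sqrt{L\epsilon}\,\|\dot x\|\le-\tfrac12G_k' .$$

Integrating over $J_k$, and using that $\phi_k$ is nonincreasing on $[0,t_k]$, we obtain $f(x^k)-f(x^{k+1})\ge\epsilon/2$ for infinitely many $k$. This is impossible. Hence $\Gamma_k\to0$, and Lemma 10 completes the proof. ∎
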